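# Linear Convergence under an Error Bound, without Lipschitz Continuity, for Monotone and Some Nonmonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Tseng proved that their modified projection method converges linearly on a solvable monotone variational inequality in $\Re^n$ if an error bound holds and the function $F$ is Lipschitz continuous near the solutions. We remove the Lipschitz assumption by changing the method. The new method needs no problem constants, accesses the problem only through evaluations of $F$ and projections, and builds its direction from stored cutting planes by solving convex subproblems. For $F$ continuous and monotone, a local error bound with any exponent $\nu\in(0,1]$ gives R-linear convergence with factor at most $\exp(-c\nu/n)$ per evaluation or projection, where $c$ is an absolute constant. For $n\ge2$ this is optimal among deterministic methods, up to the value of $c$. Linear convergence persists for continuous pseudomonotone $F$ under the error bound if, near the limit, either $F$ is Hölder continuous, or $\nu=1$ and $F+\ell I$ is monotone for some $\ell$. For $n\ge2$, continuity, pseudomonotonicity and the error bound alone guarantee no rate for any deterministic method.

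**Key words.** Variational inequalities, projection-type methods, cutting planes, error bound, linear convergence, lower bounds.

**AMS subject classifications.** 65K15, 90C25, 90C33, 90C60

## 1. Introduction.

Let $X\subseteq\Re^n$ be nonempty, closed and convex, and let $F:X\to\Re^n$ be continuous. The problem VI$(X,F)$ asks for a point $x^*\in X$ such that

$$F(x^*)^T(x-x^*)\ge0\quad\forall x\in X.\tag{1}$$

We assume throughout that its solution set $S$ is nonempty. We write $[\cdot]^+$ for the projection onto $X$ and $r(x)=x-[x-F(x)]^+$ for the natural residual.

The extragradient method [10] solves monotone problems using only values of $F$ and projections. Solodov and Tseng [20] saved one of its two projections by moving along a scaled multiple of $x-z-\alpha F(x)+\alpha F(z)$, where $z=[x-\alpha F(x)]^+$. Their most general result, [20, Theorem 3.2], gives convergence whenever $F$ is monotone and continuous on $\Re^n$. It gives an R-linear rate under two further hypotheses: $F$ is Lipschitz continuous near $S$, and $d(x,S)\le\mu\|r(x)\|$ whenever $\|r(x)\|$ is small.

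Local Lipschitz continuity is also assumed in the related rate analyses [22, 18, 14, 17], where it keeps the stepsizes away from zero. The linear rate announced in [2] for continuous maps assumes strong monotonicity and is stated in terms of a lower bound on the stepsizes. For the method of [20], the Lipschitz hypothesis cannot be deleted (Proposition 5.1).

We show that another method can do without it, and that the other hypotheses can be weakened as well. The error bound is needed only near the limit $x^*$ of the iterates, and it may have an exponent $\nu\in(0,1]$:

$$d(x,S)\le\mu\|r(x)\|^\nu\quad\text{for all }x\in X\text{ near }x^*,\tag{2}$$

where $\mu>0$. In place of monotonicity we use the condition of Solodov and Svaiter [19],

$$F(x)^T(x-\bar x)\ge0\quad\forall x\in X,\ \forall\bar x\in S.\tag{3}$$

It holds if $F$ is monotone, or merely pseudomonotone (that is, $F(y)^T(x-y)\ge0$ implies $F(x)^T(x-y)\ge0$). We also consider the one-sided condition that, for some $\ell\ge0$,

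$$(F(x)-F(y))^T(x-y)\ge-\ell\|x-y\|^2\quad\text{for all }x,y\in X\text{ near }x^*.\tag{4}$$

Any sum of a monotone map and a locally Lipschitz map satisfies (4), so (4) imposes no modulus of continuity.

The new method replaces the line search of [20] by a cutting-plane search in a ball around the iterate. The search either finds a halfspace that contains $S$ and lies well away from the iterate, or shows that the ball should shrink. Starting each search afresh would cost on the order of $n\log(1/\epsilon)$ evaluations at accuracy $\epsilon$, which is too much for a linear rate. The main point of our analysis is that old cuts can be reused, once each is relaxed by a multiple of its squared distance from the iterate. A search then costs $O(n)$ evaluations on average, regardless of the accuracy and of the modulus of continuity.

We call one evaluation of $F$, or one projection, a *call*. If $\hat x^i$ is the iterate held after $i$ calls, the *R-factor* is $\limsup_i\|\hat x^i-x^*\|^{1/i}$. In §2 we state the method and prove that it converges under (3). In §§3–4 we prove the following bounds under (2) and (3), with $c=10^{-7}$.

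| Further hypothesis | R-factor at most | Result |
|---|---|---|
| $F$ monotone | $\exp(-c\nu/n)$ | Theorem 3.1 |
| (4), and $\nu=1$ | $\exp(-c/(n(1+\mu\ell)^2))$ | Theorem 4.1 |
| $F$ Hölder continuous near $x^*$ with exponent $\beta$ | $\exp(-c\beta\nu/n)$ | Theorem 4.2 |

One algorithm attains all three without knowing which case applies. In §5 we show, for deterministic methods and $n\ge2$, that the first bound is optimal up to $c$ and that (2) and (3) alone give no rate. Section 6 discusses limitations.

The closest earlier work is on cutting-plane methods. For monotone $F$ and bounded $X$, they reduce a gap function geometrically [15]; see [12, 13] for earlier results under stronger monotonicity. With an error bound, such an estimate controls the distance to $S$ from an average of the trial points. What Theorem 3.1 adds is a convergent sequence of iterates for arbitrary $X$, and §5 shows that its order $\nu/n$ is sharp. Anagnostides, Farina, Sandholm and Zhang [1] combined the ellipsoid method with extragradient steps to obtain approximate solutions in polynomial time. They work with bounded $X$, a Lipschitz-type assumption, and one point $\bar x$ satisfying the inequality in (3). Theorem 4.2 builds on their idea. The first approach needs monotonicity between distant points and the second needs a modulus of continuity, so neither covers Theorem 4.1. We know of no earlier linear rate in that setting.

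Several components of our method are borrowed. These are inscribed ellipsoids [21, 7], level sets of a cutting-plane model [11], quadratic locality terms from nonconvex bundle methods [8], and the aggregation of cuts into one separating halfspace [4, 9].

Below, $\|\cdot\|$ is the Euclidean norm, $d(\cdot,S)$ is the Euclidean distance to $S$, and $\|\cdot\|_\infty$ is the maximum norm. The letter $C$ denotes constants that may depend on the problem and the run, but not on the iteration.

## 2. An Algorithm for $F$ Continuous.

The method keeps an iterate $x^k\in X$, a radius $R_k$, and a finite *bundle* of triples $(u^j,z^j,v^j)$. Put $\sigma_k=2^{-k}$ and $\alpha_k=2^{-k/2}$. During iteration $k$, the current bundle defines

$$h_j(y)=(v^j)^T(y-u^j),\qquad \phi(y)=\max_j\{h_j(y)-\sigma_k\|u^j-x^k\|^2\},\tag{5}$$

with $\phi\equiv-\infty$ if the bundle is empty.

**ALGORITHM 2.1.** Take $x^0\in X$ and $R_0=1$. Iteration $k=0,1,\dots$ has three steps.

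*Step 0.* If $k$ is zero or a power of two, empty the bundle.

*Step 1.* As long as some $w$ satisfies

$$\|w-x^k\|\le R_k,\qquad\phi(w)\le-5\sigma_kR_k^2,\tag{6}$$

perform the following *pass*. Let $y$ be the center of the ellipsoid of largest volume in

$$Z=\{y':\ \|y'-x^k\|\le2R_k,\ \ \phi(y')\le-4\sigma_kR_k^2\}.\tag{7}$$

Compute $u=[y]^+$ and $\tilde z=[u-\alpha_kF(u)]^+$. Set $z=\tilde z$ if

$$\alpha_k(u-\tilde z)^T(F(u)-F(\tilde z))\le\tfrac12\|u-\tilde z\|^2,\tag{8}$$

and set $z=u$ otherwise. Let
$$v=F(z)+\|F(z)\|\,\frac{y-u}{\|y-u\|},$$
omitting the second term if $y=u$. If $v=0$, stop and return $z$. Otherwise add $(u,z,v)$ to the bundle.

*Step 2.* Find weights $\lambda_j\ge0$ with sum one such that $\bar h=\sum_j\lambda_jh_j$ and $\bar v=\sum_j\lambda_jv^j$ satisfy

$$\bar h(x^k)-R_k\|\bar v\|-\sigma_k\sum_j\lambda_j\|u^j-x^k\|^2\ge-5\sigma_kR_k^2.\tag{9}$$

If $\bar h(x^k)>R_k\|\bar v\|/2$, the iteration is *serious*, and
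$$x^{k+1}=\Big[x^k-\frac{R_k}{2\|\bar v\|}\bar v\Big]^+,\qquad R_{k+1}=2R_k.$$
Otherwise the iteration is *null*, and $x^{k+1}=x^k$, $R_{k+1}=R_k/2$.

By the minimax theorem, the maximum over $\lambda$ of the left side of (9) equals the minimum of $\phi$ over the ball in (6). Hence the weights exist when Step 1 ends. They solve a second-order cone program, and the ellipsoid solves a determinant maximization problem. Neither computation makes a call. The test (8) is the stepsize test of [20], used here without backtracking.

For a convex body $K$, let $\omega(K)$ be the largest volume of an ellipsoid in $K$. We use the following theorem [21, 7]. If $H$ is a closed halfspace whose boundary passes through the center of that largest ellipsoid, then

$$\omega(K\cap H)\le0.85\,\omega(K).\tag{10}$$

Thus each pass shrinks $Z$ by a fixed factor in this measure. The proof below shows that a change of $x^k$, $R_k$ and $\sigma_k$ undoes at most $O(n)$ passes.

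**THEOREM 2.1.** *Assume that $F$ is continuous, $S\neq\emptyset$, and (3) holds. Then Algorithm 2.1 either stops at a solution or generates an infinite sequence $\{x^k\}$ with the following properties.*

*(a) The distance from $x^k$ to each solution is nonincreasing, $R_k\to0$, and $x^k$ converges to some $x^*\in S$.*

*(b) For all large $k$, iterations $0,\dots,k$ together make at most $320nk$ calls.*

*Proof.* Let $k_j$ be the iteration in which the $j$th triple was created. By Step 0, every triple present during iteration $k$ has $k/2\le k_j\le k$. We first show that

$$h_j(p)\le F(z^j)^T(p-z^j)-e_j\quad\forall p\in X,\qquad\text{where } e_j=\frac{\|u^j-z^j\|^2}{2\alpha_{k_j}}.\tag{11}$$

Drop the indices. Since $(y-u)^T(p-u)\le0$, we have $h(p)\le F(z)^T(p-u)$, which is (11) if $z=u$. Otherwise $z=\tilde z$, and the projection property gives $\alpha F(u)^T(u-z)\ge\|u-z\|^2$. Together with (8), this gives $F(z)^T(u-z)\ge e$, and (11) follows. The same inequality shows that $z\in S$ if $v=0$. From now on, suppose that the algorithm does not stop.

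By (3) and (11), $\bar h(\bar x)\le0$ for each $\bar x\in S$. In a serious iteration, therefore,
$$\bar v^T(x^k-\bar x)=\bar h(x^k)-\bar h(\bar x)>R_k\|\bar v\|/2 .$$
Hence $\bar v\ne0$, and nonexpansiveness of the projection yields

$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2-R_k^2/4\quad\forall\bar x\in S.\tag{12}$$

Put $d_k=d(x^k,S)$ and $\Phi_k=d_k^2+R_k^2/16$. A serious iteration lowers $\Phi_k$ by at least $R_k^2/16$, and a null iteration lowers it by $3R_k^2/64$. In both cases

$$\Phi_{k+1}\le\Phi_k-R_k^2/22.\tag{13}$$

So $x^k$ and $R_k$ stay bounded. Each pass has $\|u-x^k\|\le2R_k$, because $x^k\in X$. The points $u$, and by continuity the points $\tilde z$, thus lie in a fixed compact subset of $X$. Let $M\ge1$ bound all the numbers $R_k$, $\|F(u)\|$ and $\|v\|$.

Next we count the passes. At a pass in iteration $k$, the set $Z$ contains the ball with center $w$ and radius
$$\min\{R_k,\sigma_kR_k^2/M\}\ge8^{-k}/M,$$
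since $R_k\ge2^{-k}$ and each $h_j$ is $M$-Lipschitz. In particular, $Z$ is a convex body.

Consider two consecutive passes, in iterations $k$ and $k+m$, between which the bundle is not emptied. Let $Z$ and $Z'$ be their sets (7). We claim that

$$\omega(Z')\le0.85\cdot8^{mn}\,\omega(Z).\tag{14}$$

Suppose $m=0$. The new function $h$ satisfies $h(y)\ge0$ by the Cauchy–Schwarz inequality. Every $y'\in Z'$ lies in $Z$ and satisfies
$$h(y')\le\sigma_k(\|u-x^k\|^2-4R_k^2)\le0\le h(y).$$
So (10) gives (14).

Suppose $m\ge1$, and let $\phi$ and $w$ be as at the start of the earlier pass. We have $R_{k+m}\le2^mR_k$, $\|x^{k+m}-x^k\|\le2^{m-1}R_k$, and $\sigma_{k+m}\le\sigma_k/2$. For $y'\in Z'$ and every index $j$ occurring in $\phi$,
$$h_j(y')\le\sigma_{k+m}\|u^j-x^{k+m}\|^2\le\sigma_k\big(\|u^j-x^k\|^2+4^{m-1}R_k^2\big).$$
Therefore
$$\phi(y')\le4^{m-1}\sigma_kR_k^2,\qquad\|y'-x^k\|\le(2^{m+1}+2^{m-1})R_k\le6^mR_k .$$
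Since $5+4^{m-1}\le6^m$, convexity and (6) show that $w+6^{-m}(y'-w)\in Z$. Hence $\omega(Z')\le6^{mn}\omega(Z)$, which implies (14).

Call the iterations from one emptying of the bundle to the next a *block*. At the first pass of a block, $Z$ is a ball of radius at most $2M$. If the $N$th pass of the block occurs in iteration $k$, then (14) gives
$$(8^{-k}/M)^n\le0.85^{N-1}\,8^{kn}(2M)^n .$$
Thus $N\le26nk+C$, and in particular Step 1 always ends. There are $O(\log k)$ blocks up to iteration $k$, and their last indices, truncated at $k$, sum to at most $3k$. So iterations $0,\dots,k$ contain at most $78nk+O(\log k)$ passes. A pass makes four calls and Step 2 makes at most one. This proves (b).

By (13), $R_k\to0$, so there are infinitely many null iterations. At each of them, (9) and $\bar h(x^k)\le R_k\|\bar v\|/2$ give
$$R_k\|\bar v\|/2+\sigma_k\sum_j\lambda_j\|u^j-x^k\|^2\le5\sigma_kR_k^2 .$$
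Also $\bar h(x^k)\ge-5\sigma_kR_k^2$ by (9). Consequently, at every null iteration,

$$\sum_j\lambda_j\|u^j-x^k\|^2\le5R_k^2,\qquad\bar h(p)\ge-5\sigma_kR_k^2-10\sigma_kR_k\|p-x^k\|\quad\forall p\in\Re^n.\tag{15}$$

Take a subsequence of null iterations along which $x^k$ tends to some $x^*\in X$. Since $\|z^j-u^j\|\le M2^{-k/4}$, (15) gives $\sum_j\lambda_j\|z^j-x^*\|^2\to0$ along it. Fix $p\in X$. The function $z\mapsto F(z)^T(p-z)$ is continuous and bounded on the compact set above, so
$$\sum_j\lambda_jF(z^j)^T(p-z^j)\to F(x^*)^T(p-x^*).$$
By (11) and (15), this limit is nonnegative. Thus $x^*\in S$, and (12) shows that the whole sequence converges to $x^*$. $\Box$

A run with only finitely many calls ends at an exact solution, and we assign it the R-factor zero. The proofs below concern the remaining runs. Because $k_j\ge k/2$, the points $u^j$, $\tilde z^j$ and $z^j$ of the bundle at iteration $k$ tend to $x^*$ uniformly as $k\to\infty$. Local hypotheses therefore apply to the whole bundle for large $k$.

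All our rates follow from the next lemma.

**LEMMA 2.1.** *In the setting of Theorem 2.1, suppose that for some $K\ge1$ and $\tau\in(0,1]$,*

$$d_k\le KR_k+C2^{-\tau k}\tag{16}$$

*at all sufficiently late null iterations. Then the R-factor is at most $\exp(-\tau/(130000\,nK^2))$.*

*Proof.* Let $k$ be large, and let $k'<k$ be the last null iteration before $k$. Then $R_k=2^{k-k'-2}R_{k'}$. This gives $R_{k'}\le2R_k$. Since $R_{k'}\ge2^{-k'}$ and $R_k\le1/4$, it also gives $k'\ge k/2$. Hence
$$d_k\le d_{k'}\le2KR_k+C2^{-\tau k/2},\qquad\Phi_k\le9K^2R_k^2+2C^22^{-\tau k}.$$
Substituting in (13), we obtain
$$\Phi_{k+1}\le\Big(1-\frac1{198K^2}\Big)\Phi_k+C^22^{-\tau k}.$$
It follows that $\limsup_k\Phi_k^{1/k}\le\exp(-\tau/(198K^2))$.

If $\bar x$ is a solution nearest to $x^k$, then $\|x^*-\bar x\|\le d_k$ by Theorem 2.1(a). So $\|x^k-x^*\|\le2\Phi_k^{1/2}$. By Theorem 2.1(b), for large $i$ the $i$th call occurs in an iteration $k\ge i/(320n)$. The result follows because $2\cdot320\cdot198<130000$. $\Box$

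## 3. Rate of Convergence for $F$ Monotone.

Without a modulus of continuity, (15) gives no rate for $r(x^k)$. We therefore apply the error bound at a nearby proximal point, which the algorithm never computes. We allow $\ell>0$ in the next lemma for use in §4.

**LEMMA 3.1.** *In the setting of Theorem 2.1, assume (4). For every sufficiently late null iteration $k$ and every $t$ with*
$$2\cdot2^{-k/4}\le t\le\frac1{20\sigma_k},\qquad t\ell\le\frac12,$$
*there is a $p\in X$ with $\|p-x^k\|\le4R_k$ and $\|r(p)\|\le4R_k/t$.*

*Proof.* Let $B$ be the closed ball with center $x^*$ and radius $\|x^k-x^*\|+1$. A variational inequality with a continuous function on a nonempty compact convex set has a solution [6]. So some $p\in X\cap B$ satisfies

$$(tF(p)+p-x^k)^T(x-p)\ge0\tag{17}$$

for all $x\in X\cap B$. Taking $x=x^*$ and using (3) gives $(p-x^k)^T(x^*-p)\ge0$, whence $\|p-x^*\|\le\|x^k-x^*\|$. Thus $p$ is interior to $B$, and (17) holds for all $x\in X$. Put $s=\|p-x^k\|$. By (17), $p=[p-F(p)+(x^k-p)/t]^+$, so $\|r(p)\|\le s/t$.

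For large $k$, independently of $t$, condition (4) applies to $p$ and each $z^j$. Using (4), $t\ell\le1/2$, and (17) with $x=z^j$, we get
$$2tF(z^j)^T(p-z^j)\le2(x^k-p)^T(p-z^j)+\|p-z^j\|^2=\|z^j-x^k\|^2-s^2 .$$
Since $t\ge2\alpha_{k_j}$, we have $2te_j\ge2\|u^j-z^j\|^2$. So (11) yields
$$2t\,h_j(p)\le\|z^j-x^k\|^2-2\|u^j-z^j\|^2-s^2\le2\|u^j-x^k\|^2-s^2 .$$
Averaging with the weights $\lambda_j$ and using (15), we find
$$s^2\le10R_k^2+10t\sigma_kR_k^2+20t\sigma_kR_ks\le10.5R_k^2+R_ks .$$
Hence $s\le4R_k$. $\Box$

**THEOREM 3.1.** *Assume that $F$ is continuous and monotone on $X$ and that $S\ne\emptyset$. Then Algorithm 2.1 stops at, or converges to, some $x^*\in S$. If (2) holds, the R-factor is at most $\exp(-c\nu/n)$, where $c=10^{-7}$.*

*Proof.* Monotonicity gives (3), and it gives (4) with $\ell=0$. Apply Lemma 3.1 with $t=1/(20\sigma_k)$. The resulting points $p$ tend to $x^*$, so at late null iterations (2) gives
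$$d_k\le4R_k+\mu(80\sigma_kR_k)^\nu\le4R_k+C2^{-\nu k}.$$
Now use Lemma 2.1 with $K=4$ and $\tau=\nu$. $\Box$

The error bound of [20] implies (2) with $\nu=1$ at every solution. Theorem 3.1 therefore gives the conclusions of [20, Theorem 3.2] for Algorithm 2.1 with no Lipschitz hypothesis. The bound on the R-factor then depends on $n$ alone.

## 4. Rate of Convergence for $F$ Nonmonotone.

Under (3), either of two local conditions can take the place of monotonicity. The first again requires no modulus of continuity.

**THEOREM 4.1.** *Assume that $F$ is continuous, $S\ne\emptyset$, and (3) holds. Let $x^*$ be the limit of Algorithm 2.1. If (2) holds with $\nu=1$ and (4) holds, then the R-factor is at most $\exp(-c/(n(1+\mu\ell)^2))$.*

*Proof.* The number $t=\mu/(1+2\mu\ell)$ is admissible in Lemma 3.1 for large $k$. At late null iterations,
$$d_k\le4R_k+4\mu R_k/t=8(1+\mu\ell)R_k .$$
Use Lemma 2.1 with $K=8(1+\mu\ell)$ and $\tau=1$. $\Box$

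As an example, let $F(x)=a(x)G(x)$, where $G$ is continuous and monotone and the scalar function $a$ is positive and locally Lipschitz. Then $F$ is pseudomonotone. It satisfies (4) because
$$(F(x)-F(y))^T(x-y)\ge(a(x)-a(y))\,G(y)^T(x-y).$$
Such an $F$ need not be monotone or Hölder continuous.

The second condition allows every exponent in (2). Its proof uses the margin $e_j$ in (11), following the idea of [1].

**THEOREM 4.2.** *Assume that $F$ is continuous, $S\ne\emptyset$, and (3) holds. Let $x^*$ be the limit of Algorithm 2.1. If (2) holds and $\|F(x)-F(y)\|\le L\|x-y\|^\beta$ for all $x,y\in X$ near $x^*$, where $\beta\in(0,1]$, then the R-factor is at most $\exp(-c\beta\nu/n)$.*

*Proof.* At a late null iteration, (3), (11) and (15) give $\sum_j\lambda_je_j\le-\bar h(x^*)\le\sigma_k$. By the first part of (15), some index $j$ therefore satisfies
$$\frac{e_j}{\sigma_k}+\frac{\|u^j-x^k\|^2}{5R_k^2}\le2 .$$
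Write $u$, $\tilde z$ and $\alpha$ for the data of the pass that created this triple. Then $\|u-x^k\|\le4R_k$ and $2^{-k/2}\le\alpha\le2^{-k/4}$.

The ratio $\|u-[u-\alpha F(u)]^+\|/\alpha$ is nonincreasing in $\alpha>0$ [5, Lemma 1]. Hence $\|r(u)\|\le\|u-\tilde z\|/\alpha$. If (8) held in that pass, then
$$\|r(u)\|^2\le2e_j/\alpha\le4\cdot2^{-k/2}.$$
If (8) failed, then
$$\|r(u)\|\le\|u-\tilde z\|/\alpha\le2\|F(u)-F(\tilde z)\|\le2L(M\alpha)^\beta .$$
In both cases (2) yields $d_k\le4R_k+C2^{-\beta\nu k/4}$. Use Lemma 2.1 with $K=4$ and $\tau=\beta\nu/4$. $\Box$

**COROLLARY 4.1.** *If $X$ and $F$ are semialgebraic, $F$ is continuous and pseudomonotone, and $S\neq\emptyset$, then Algorithm 2.1 has R-factor less than one.*

*Proof.* The Łojasiewicz inequality [3, Corollary 2.6.7] states that if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^N\le C|f|$ for some positive integer $N$. Apply it near $x^*$, first with $g=d(\cdot,S)$ and $f=\|r\|$, and then with $g(x,y)=\|F(x)-F(y)\|$ and $f(x,y)=\|x-y\|$. This gives the hypotheses of Theorem 4.2. $\Box$

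In particular, no error bound has to be assumed for solvable monotone affine problems over products of simplices and ellipsoids, a motivating example in [20].

## 5. Lower Bounds.

We first show that a change of method was necessary.

**PROPOSITION 5.1.** *Fix any admissible parameters in [20, Algorithm 3.2], with $P=I$. There is a continuous monotone $F$ on $X=\Re^2$, with a unique solution and satisfying (2) globally with $\nu=1$, for which the iterates from $(1,0)$ do not converge R-linearly to the solution.*

*Proof.* For $X=\Re^2$ and $P=I$, that algorithm reads
$$z^i=x^i-\alpha_iF(x^i),\qquad x^{i+1}=x^i-\gamma_i\alpha_iF(z^i),\qquad\gamma_i=\theta\rho\frac{\|F(x^i)\|^2}{\|F(z^i)\|^2}.$$
Here $\theta\in(0,2)$ and $\rho\in(0,1)$. The stepsizes $\alpha_i\le\alpha_{-1}$ are nonincreasing, and backtracking ensures $F(x^i)^TF(z^i)\ge\rho\|F(x^i)\|^2$. So $0<\gamma_i\le2/\rho$.

Let $\mathbb K$ be the countable subfield of $\Re$ generated by the parameters, and take $\zeta\notin\mathbb K$. For $j\ge0$, choose rationals $t_j^\pm$ with $4^{-j}\le\pm(t_j^\pm-\zeta)\le2\cdot4^{-j}$. Define $g$ by $g(\zeta)=0$ and $g(t_j^\pm)=\pm2^{-j}$, with linear interpolation between nodes and slope one outside $[t_0^-,t_0^+]$. Then $g$ is continuous and increasing. The quotient $g(t)/(t-\zeta)$ has a positive lower bound and tends to infinity as $t\to\zeta$.

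Let $F(x)=(\varepsilon x_1,g(x_2))$, where $\varepsilon$ is rational and $0<2\varepsilon\alpha_{-1}<\rho$. This $F$ has the stated properties, with solution $(0,\zeta)$. All iterates lie in $\mathbb K^2$, so $x_2^i\ne\zeta$ for all $i$.

We have $x_1^{i+1}\ge(1-2\varepsilon\alpha_i/\rho)x_1^i>0$. If $\alpha_i\to0$, this rules out R-linear convergence. Otherwise $\alpha_i$ is bounded away from zero. Then $z_2^i-\zeta$ and $x_2^i-\zeta$ have opposite signs whenever $x_2^i$ is close to $\zeta$, and in that case $|x_2^{i+1}-\zeta|>|x_2^i-\zeta|$. So $x_2^i$ cannot tend to $\zeta$. $\Box$

A *deterministic method* is any rule that produces an estimate $\hat x^i$ and the next call from the answers to the first $i$ calls. The next proof adapts the nested-box adversary of Nemirovsky and Yudin [16]. We smooth it, and we let one coordinate shrink more slowly than the others.

**THEOREM 5.1.** *Let $n\ge2$ and $X=\Re^n$, and fix a deterministic method.*

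*(a) For each $\nu\in(0,1]$, there is a continuous monotone $F$, with a unique solution and satisfying (2), on which the R-factor is at least $\exp(-24\nu/n)$.*

*(b) For each positive sequence $\epsilon_i\to0$, there is a continuous pseudomonotone $F$, with a unique solution $x^*$ and satisfying (2) with $\nu=1$, such that $\|\hat x^i-x^*\|\ge\epsilon_i$ for infinitely many $i$.*

*Proof.* We build a convex function $f$. Projections reveal nothing here, so we let every call at a point $y$ return both $f(y)$ and $\nabla f(y)$.

*The function.* Fix $m\in\{n-1,n\}$. Divide the stages $j=0,1,\dots$ in advance into infinitely many *query* stages and infinitely many *silent* stages. Let $I_j=\{1,\dots,m\}$ in a query stage and $I_j=\{1,\dots,n\}$ in a silent stage. Start from $a^0=0$ and $b^0=(1,\dots,1)$. For $l\in I_j$, put
$$a_l^{j+1}=a_l^j\pm b_l^j,\qquad b_l^{j+1}=b_l^j/10,$$
and leave the other coordinates unchanged. The signs will be chosen below, as will tags $\tau_{jl}\in\{0,\dots,n\}$. A tag that is not assigned is zero.

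For any signs, $a^j$ tends to a point $x^*$. Moreover $|a_l^{j'}-a_l^j|\le\frac{10}9b_l^j$ for $j'\ge j$, and $10^{-j}\le b_l^j\le b_n^j\to0$. Define
$$D_j(x)=\max_l\frac{|x_l-a_l^{j+1}|}{b_l^{j+1}},\qquad g_{jl}(x)=100^{-j}\Big(\frac{|x_l-a_l^{j+1}|}{b_l^{j+1}}-4-\frac{2\tau_{jl}}n\Big).$$
For a nonempty set $A$ of pairs $(j,l)$, let
$$f_A(x)=\inf\Big\{\xi:\ \sum_{(j,l)\in A}\big(n\,100^j\max\{0,g_{jl}(x)-\xi\}\big)^2\le1\Big\}.$$
The sum is jointly convex in $(x,\xi)$, so $f_A$ is convex. Also

$$\sup_A\,(g_{jl}-100^{-j}/n)\le f_A\le\sup_A\,g_{jl}.\tag{18}$$

Let $f$ be the function obtained from all pairs, and $f_j$ the one obtained from stages $0,\dots,j$. Note that $f(x)=f_A(x)$ if $g_{jl}(x)\le f_A(x)$ for every pair outside $A$.

Write $\Delta=\|x-x^*\|_\infty$. By (18), $f\ge f_j\ge100^{-j}(D_j-7)$ for every $j$, so $f\ge0$. Since $D_j(x^*)\le10/9$, (18) also gives
$$f(x)\le\sup_j\,(10^{1-j}\Delta-2\cdot100^{-j})\le13\Delta^2 .$$
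Thus $f$ is finite and $\nabla f(x^*)=0$. If $\Delta\ge10b_n^{j+1}$, then $D_j(x)\ge8$. Hence

$$\Delta\ge10b_n^{j+1}\quad\Longrightarrow\quad f(x)\ge100^{-j},\tag{19}$$

and $x^*$ is the only minimizer of $f$.

For $j'>j$ we have $D_{j'}\le10^{j'-j}(D_j+2)$, so $g_{j'l}\le100^{-j}(D_j+2)/10$. This is less than $100^{-j}(D_j-7)$ when $D_j>8$. Therefore

$$f=f_j>0\quad\text{on the open set }\{D_j>8\}.\tag{20}$$

On that set, $f_j(x)$ is the value of $\xi$ at which the finite sum equals one. This sum is continuously differentiable for $\xi>0$, because each $g_{jl}$ is negative at its kink. Its $\xi$-derivative is negative where it equals one. By the implicit function theorem, $f$ is differentiable on the set in (20). These sets cover $\Re^n\setminus\{x^*\}$. So the convex function $f$ is differentiable everywhere, and $\nabla f$ is continuous and monotone.

*The adversary.* A query stage $j$ answers $m$ calls. When its $t$th call is made at $y$, choose an index $l\in I_j$ that maximizes $|y_l-a_l^j|/b_l^j$ among those not yet treated in this stage. Set $\tau_{jl}=t$, and choose the sign so that $|y_l-a_l^{j+1}|=|y_l-a_l^j|+b_l^j$. Then $D_j(y)\ge10$.

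Let $A$ consist of the pairs whose functions are now fixed. Whatever is chosen later, each untreated $l'\in I_j$ satisfies
$$g_{jl'}(y)\le g_{jl}(y)-2\cdot100^{-j}/n<f_A(y).$$
Together with (20), this gives $f=f_A$ near $y$. So the answer to the call is determined by the choices already made.

A silent stage $j$ answers no call. Given the method's current estimate $\hat x$, choose the last sign so that $|\hat x_n-a_n^{j+1}|\ge b_n^j$, and choose the other signs arbitrarily. Then

$$\|\hat x-x^*\|\ge\tfrac89b_n^j.\tag{21}$$

*Part (a).* Take $F=\nabla f$ and $s=\lfloor(1+1/\nu)/2\rfloor$. If $s=1$, let $m=n$ and make the odd stages silent. If $s\ge2$, let $m=n-1$ and make the stages $s-1,2s-1,\dots$ silent.

In both cases $b_n^{ts}=10^{-t}$ for all integers $t\ge0$. So (19) gives $f(x)\ge(\Delta/100)^{2s}$ for $\Delta\le1$. By convexity, $\|\nabla f(x)\|\ge f(x)/\|x-x^*\|$. Thus (2) holds with exponent $1/(2s-1)\ge\nu$, and hence with exponent $\nu$.

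If $s=1$, then $\nu>1/3$, and the $t$th silent stage comes after $tn$ calls. By (21), the R-factor is at least $10^{-2/n}\ge10^{-6\nu/n}$.

If $s\ge2$, the $t$th silent stage comes after $t(s-1)(n-1)$ calls, and the R-factor is at least $10^{-1/((s-1)(n-1))}$. Since $1/\nu<2s+1\le5(s-1)$ and $n-1\ge n/2$, this is at least $10^{-10\nu/n}$. Both bounds exceed $\exp(-24\nu/n)$.

*Part (b).* Let $m=n-1$. Place the $t$th silent stage after $i_t$ calls, where the $i_t$ are increasing multiples of $m$ with $\epsilon_{i_t}\le\frac89\,10^{1-t}$. By (21), $\|\hat x^{i_t}-x^*\|\ge\epsilon_{i_t}$.

Define $\psi$ by $\psi(0)=0$ and $\psi(100^{-j})=10b_n^j$, with linear interpolation between these nodes and $\psi$ constant on $[1,\infty)$. It is continuous and nondecreasing, and it depends only on the schedule of stages. Put
$$F(x)=\psi(f(x))\frac{\nabla f(x)}{\|\nabla f(x)\|}\quad(x\ne x^*),\qquad F(x^*)=0 .$$
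The adversary's answers determine the values of $F$. The function $F$ is continuous, and it is pseudomonotone because it is a pointwise positive multiple of $\nabla f$.

For $0<\Delta<10$, choose $j$ with $10b_n^{j+1}\le\Delta<10b_n^j$. Then (19) gives $\|F(x)\|\ge10b_n^j>\Delta$. This is (2) with $\nu=1$ and $\mu=\sqrt n$. $\Box$

## 6. Concluding Remarks.

For continuous monotone problems in dimension $n\ge2$ with an error bound of exponent $\nu$, the best R-factor that a deterministic method can guarantee is $\exp(-\Theta(\nu/n))$. Algorithm 2.1 attains this order, and it remains linearly convergent on the nonmonotone classes of §4.

These results count calls, are asymptotic, and assume that the convex subproblems are solved exactly. The bundle and the subproblems make each step far more expensive than a step of [20]. For large, well-conditioned Lipschitz problems, the method of [20] is cheaper and its dimension-free rate can be better. We have not optimized the constant $c$ or tested the algorithm numerically. We do not know whether the dependence on $\mu\ell$ in Theorem 4.1 is necessary.
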